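# The Optimal Accuracy of the Sparse Vector Technique

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sparse Vector Technique (SVT) compares a stream of queries with thresholds and stops after $c$ positive answers. Lyu, Su and Li proved that their version has a privacy cost independent of the number $k$ of queries. Its error, however, grows with $\log k$, as does that of later versions. We show that under $(\epsilon,\delta)$-differential privacy this dependence can be removed. Our algorithm runs on infinite adaptive streams and never gives a false positive. Its error bound holds with probability one and is unaffected by queries below the threshold. Under the textbook assumption that at most $c$ queries are near or above the threshold, the error is $O((\sqrt{c\log(1/\delta)}+\log(1/\delta))/\epsilon)$, whereas the best earlier bound has the leading term $\sqrt{c\log(1/\delta)}\,\log k/\epsilon$. Under pure privacy, we give an algorithm whose error discounts each query exponentially in its distance below the threshold. Matching lower bounds, which hold even for non-interactive algorithms, determine the optimal error up to an absolute constant.

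## 1. Introduction

SVT is the standard tool of differential privacy (DP) for finding the few large values in a long sequence of queries. An analyst submits queries $q_i$ of sensitivity $\Delta$ with thresholds $T_i$. The algorithm replies $\top$ (above) or $\bot$ (below), until it has replied $\top$ a total of $c$ times.

The main theorem of Lyu, Su and Li [17, Theorem 4] concerns the following version. One Laplace variable of scale $\Delta/\epsilon_1$ is added to all thresholds, each query receives Laplace noise of scale $2c\Delta/\epsilon_2$, and a budget $\epsilon_3$ pays for numerical answers to the positive queries. The theorem says that this is $(\epsilon_1+\epsilon_2+\epsilon_3)$-DP on streams of any length.

Negative answers are thus free as far as privacy is concerned. They are not free for accuracy. Each query is another chance for a large noise value, and after $k$ queries the error guaranteed with probability $1-\beta$ is of order $c\Delta\log(k/\beta)/\epsilon$. Allowing $(\epsilon,\delta)$-DP reduces the factor $c$ to $\sqrt{c\log(1/\delta)}$ [12], and Cohen et al. [6] separated $\log(1/\beta)$ from this factor. All of these bounds keep the factor $\log k$, even when every other query is well below its threshold.

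Our first goal is to stop paying for such queries. Table 1 shows the outcome. In it, $\Lambda=\ln(\epsilon/\delta)$, and $n$ is the number of queries whose true value exceeds the threshold. The quantity $S\le k$ is a discounted count of the queries, defined in Section 4.1.

| Algorithm | Privacy | Error, up to constants, in units of $\Delta/\epsilon$ | Failure probability |
|---|---|---|---|
| Lyu, Su and Li [17] | $\epsilon$ | $c\log(k/\beta)$ | $\beta$ |
| **Alg. 2** | $\epsilon$ | $c\log(2+S/c)+\log(1/\beta)$ | $\beta$ |
| Dwork and Roth [12] | $(\epsilon,\delta)$ | $\sqrt{c\log(1/\delta)}\,\log(k/\beta)$ | $\beta$ |
| Cohen et al. [6] | $(\epsilon,\delta)$ | $\sqrt{c\log(1/\delta)}\,\log k+\log(1/\beta)$ | $\beta$ |
| **Alg. 3** | $(\epsilon,\delta)$ | $\min\{c,\sqrt{c\Lambda}\}\log(2+n/c)+\Lambda$ | $0$ |

*Table 1: Accuracy of SVT variants. Alg. 2 and Alg. 3 are not told $k$, $n$ or $S$.*

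Our second goal is to find the best error that any algorithm can have. Suppose that at most $m$ of the $k$ queries are near or above the threshold, where $c\le m\le k$. We prove that the optimal error is

$$
\Theta\!\left(\frac{\Delta}{\epsilon}\left[\min\{c,\sqrt{c\Lambda}\}\,\ln\frac{em}{c}+\min\Big\{\Lambda,\;c\ln\frac{ek}{c}+\ln\frac1\beta\Big\}\right]\right). \tag{1}
$$

The contributions of this paper are as follows.

1. We introduce a threshold test that makes two comparisons with the same threshold noise. We prove pure and approximate privacy bounds for it, with numerical answers included (Theorem 2).
2. From this test we build an $\epsilon$-DP algorithm with asymptotically smaller error than that of [17] (Theorem 4). We also build an $(\epsilon,\delta)$-DP algorithm whose error bound does not depend on the below-threshold queries at all (Theorem 5).
3. We prove matching lower bounds, which gives (1) (Theorem 6). Knowing the queries in advance therefore improves the optimal error by at most a constant factor.

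Section 2 fixes definitions. Section 3 analyzes the new test, and Section 4 gives the two algorithms. Section 5 proves optimality, with two proofs deferred to the Appendix. Section 6 discusses related work and Section 7 concludes.

## 2. Background

**Definition 1.** An interactive algorithm is $(\epsilon,\delta)$-DP if, for every analyst, all neighboring datasets $D\simeq D'$, and every set $E$ of transcripts,
$$\Pr_D[E]\le e^\epsilon\Pr_{D'}[E]+\delta .$$
When $\delta=0$ it is called $\epsilon$-DP.

It suffices to consider deterministic analysts and transcripts of bounded length. Indeed, an event about an infinite transcript can be approximated, under both laws at once, by events about a finite prefix.

We write $\Lambda=\ln(\epsilon/\delta)$, with $\Lambda=\infty$ if $\delta=0$. If $D$ and $D'$ are at most $d$ neighboring steps apart, iterating Definition 1 gives the group privacy bound

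$$
\Pr_D[E]\le e^{d\epsilon}\big(\Pr_{D'}[E]+e^{-\Lambda}\big). \tag{2}
$$

We rescale so that $\Delta=1$. A *query* is then a real function with $|q(D)-q(D')|\le1$ whenever $D\simeq D'$. The *gap* of the $i$-th query is $x_i=q_i(D)-T_i$. An answer is *$\alpha$-correct* if it is $\top$ and $x_i\ge-\alpha$, or if it is $\bot$ and $x_i\le\alpha$. An algorithm with *cutoff* $c$ answers every query up to and including its $c$-th $\top$, and then stops.

**Definition 2.** Let $1\le c\le m\le k\le\infty$, with $m$ finite. An algorithm with cutoff $c$ is *$(\alpha,\beta)$-accurate for $(c,m,k)$* if the following holds for every dataset and every analyst who asks at most $k$ queries. With probability at least $1-\beta$, the $i$-th answer is $\alpha$-correct for every $i$ such that at most $m$ of $x_1,\dots,x_i$ are at least $-\alpha$.

Taking $m=c$ gives the sparsity assumption of the textbook accuracy theorem [12, Section 3.6]. Taking $m=k$ makes no assumption on the stream.

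## 3. A Two-Comparison Variant of SVT

Both of our algorithms access the data only through the procedures of Alg. 1.

> **Algorithm 1: Test and Release.**
>
> **Parameters:** $c$, $\epsilon_1,\epsilon_2>0$ and $M\in[1,\infty]$. Let $b=6c/\epsilon_2$.
>
> **Initialization:** Draw a secret $\rho$ with density proportional to $e^{-\epsilon_1z}$ on $[0,M]$.
>
> **Test$(f,g)$**, for queries $f$ and $g$:
> 1. Let $\nu$ be the larger of two independent exponential variables of mean $b$.
> 2. Let $\nu'$ be the larger of two independent uniform variables on $[0,b]$.
> 3. Return $\top$ if $f(D)+\nu\ge\rho$ **and** $g(D)-\nu'>-\rho$. Otherwise return $\bot$.
>
> **Release$(q)$**, for a query $q$:
> 1. Let $R=3b+\rho$, and draw $\xi$ with density $\frac{3}{2R^3}(R-|y|)_+^2$.
> 2. Return $q(D)+\xi$.

The first comparison in Test is the usual SVT comparison, with one-sided noise. The second is a veto, which makes $\top$ impossible when $g(D)\le-\rho$.

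The privacy proof in [17] compares a run on $D$ having $\rho=z$ with a run on $D'$ having $\rho=z+1$. We do the same. The shift makes the first comparison harder to pass and the second easier, and the second effect can make a negative outcome costly. This happens only in a narrow band of values of $g(D)$, and only to the extent that the first comparison might succeed there. The next definition measures this cost.

**Definition 3.** A call Test$(f,g)$ is *marginal at $(D,z)$* if $-2<g(D)+z<b$. Its *weight* is then $2e^{(f(D)-z)/b}$.

A *session* is a sequence of calls to Alg. 1, each chosen from the earlier results. It is *admissible* if every transcript satisfies two conditions:

1. At most $c$ tests return $\top$, and there are at most $c$ calls to Release.
2. For every $D$ and every real $z\in[0,M-1]$, the tests that are marginal at $(D,z)$ have weight at most $1/3$ each and at most $c/3$ in total.

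### 3.1 Privacy Proof for Alg. 1

The proof has two steps. We first examine one call, and then add up the calls of a session. Throughout, $h=2/b=\epsilon_2/(3c)$.

**Lemma 1.** *Fix $D\simeq D'$, $z\ge0$ and one call. Let $P$ be the law of its result on $D$ given $\rho=z$, and let $Q$ be the law on $D'$ given $\rho=z+1$. Then $r=dP/dQ$ exists. Put $\chi^2=\mathbb E_Q(r-1)^2$.*

*(a) For a test with $g(D)+z\le-2$, we have $P=Q$.*

*(b) For a test with $g(D)+z\ge b$, we have $1\le r(\top)\le e^h$, $r(\bot)\le1$ and $\chi^2\le4e^hh^2P(\top)$.*

*(c) For a marginal test of weight $w\le1/3$, we have $r(\top)\le e^h$, $r(\bot)\le e^{3hw}$ and $\chi^2\le6e^hh^2w$.*

*(d) For a release, we have $r\le e^h$ and $\chi^2\le4e^hh^2$.*

*Proof.* We set $r=1$ on outcomes that are impossible under both laws. Define
$$
G(u)=\Pr[\nu\ge bu]=1-(1-e^{-u})_+^2,\qquad \varphi(v)=\Pr[\nu'<bv]=\min\{v_+,1\}^2 .
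$$
For $u>0$ we have $G(u)=e^{-u}(2-e^{-u})$ and $-G'(u)=2e^{-u}(1-e^{-u})$. For $u\le0$ we have $G(u)=1$. Hence, on the whole line,

$$
G(u)\le2e^{-u},\qquad 0\le-G'\le G,\qquad -G'\le2G\sqrt{1-G}. \tag{3}
$$

For a test, let $u=(z-f(D))/b$ and $v=(g(D)+z)/b$. Define $u'$ and $v'$ in the same way from $D'$ and $z+1$. Since $f$ and $g$ have sensitivity 1,
$$u\le u'\le u+h,\qquad v\le v'\le v+h.$$
The two probabilities of $\top$ are $p=G(u)\varphi(v)$ and $p'=G(u')\varphi(v')$. By (3) and the monotonicity of $\varphi$, we have $p\le e^hp'$. When $0<p'<1$,
$$\chi^2=\frac{(p-p')^2}{p'(1-p')}.$$

(a) Here $v\le v'\le0$, so $p=p'=0$.

(b) Here $\varphi(v)=\varphi(v')=1$, so $0<p'\le p\le e^hp'$. This gives the bounds on $r$. If $p'=1$, then $P=Q$. Otherwise, integrating the last inequality of (3) over $[u,u']$ gives $p-p'\le2hp\sqrt{1-p'}$. Therefore $\chi^2\le4h^2p^2/p'\le4e^hh^2p$.

(c) Both $p$ and $p'$ are at most $G(u)\le w$. If $p'=0$, then $p=0$, so assume $p'>0$. The function $\sqrt\varphi$ is 1-Lipschitz, so
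$$
\sqrt{p'}-\sqrt p\le\sqrt{G(u)}\,\Big(\sqrt{\varphi(v')}-\sqrt{\varphi(v)}\Big)\le h\sqrt w .
$$
Also $\sqrt p-\sqrt{p'}\le(1-e^{-h/2})\sqrt p\le h\sqrt w$. Multiplying by $\sqrt p+\sqrt{p'}$ gives
$$
|p-p'|\le2hw\qquad\text{and}\qquad|p-p'|\le2e^{h/2}h\sqrt{wp'} .
$$
Since $1-p'\ge2/3$, the first bound gives $r(\bot)\le1+3hw$, and the second gives $\chi^2\le6e^hh^2w$.

(d) Let $R=3b+z$ and $R'=R+1$. Put $s(y)=(R-|y-q(D)|)_+$ and $s'(y)=(R'-|y-q(D')|)_+$. Then $s\le s'\le s+2$. The two densities are $\psi=3s^2/(2R^3)$ and $\psi'=3s'^2/(2R'^3)$. Hence $\psi\le(1+1/R)^3\psi'\le e^h\psi'$.

Let $\tilde\psi=3s^2/(2R'^3)$. In the $L^2$ norm,
$$
\big\|\sqrt\psi-\sqrt{\tilde\psi}\big\|=1-(R/R')^{3/2}\le\frac{3}{2R'},\qquad
\big\|\sqrt{\tilde\psi}-\sqrt{\psi'}\big\|^2\le\frac{3}{2R'^3}\cdot4\cdot2R'=\frac{12}{R'^2}.
$$
So $\|\sqrt\psi-\sqrt{\psi'}\|\le5/R'\le h$. Since $(\sqrt\psi+\sqrt{\psi'})^2\le4e^h\psi'$, we obtain $\chi^2=\int(\psi-\psi')^2/\psi'\le4e^hh^2$. ∎

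The lemma bounds $r$ only from above. A positive lower bound would be false, because some outcomes are possible under $Q$ and impossible under $P$. The upper bound is all that the next proof needs, and this is what lets us use bounded noise.

**Theorem 2.** *Let $\delta_M=(e^{\epsilon_1}-1)/(e^{\epsilon_1M}-1)$, with $\delta_\infty=0$. Every admissible session is $(\epsilon_1+\epsilon_2,\delta_M)$-DP. For all $t\ge0$ and $\lambda\ge1$ it is also $(\epsilon_1+t,\delta_M+\eta)$-DP, where*
$$
\eta=\frac1{e\lambda}\exp\Big(\frac{2\lambda^2\epsilon_2^2}{c}-\lambda t\Big).
$$

*Proof.* Fix $D\simeq D'$ and $z\in[0,M-1]$. Let $P_z$ be the law of the transcript on $D$ given $\rho=z$, and let $Q_{z+1}$ be its law on $D'$ given $\rho=z+1$. The log-likelihood ratio $\ell=\ln(dP_z/dQ_{z+1})$ is the sum of $\ln r$ over the calls.

By Lemma 1, positive tests contribute at most $ch$ to this sum. Negative tests contribute at most $3h\cdot c/3$, and releases at most $ch$. Thus

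$$
\ell\le3ch=\epsilon_2. \tag{4}
$$

We claim that for all $\lambda\ge1$,

$$
\mathbb E_{P_z}e^{\lambda\ell}\le\exp(18c\lambda^2h^2)=\exp(2\lambda^2\epsilon_2^2/c). \tag{5}
$$

If $\lambda h>1/6$, this follows from (4). Suppose that $\lambda h\le1/6$, and put $K=6\lambda^2h^2\le1/6$. Every call has $r\le e^h$ and $\mathbb E_Qr=1$. Taylor's theorem for $r^{\lambda+1}$ at $r=1$ therefore gives

$$
\mathbb E_Pr^\lambda=\mathbb E_Qr^{\lambda+1}\le1+\lambda^2e^{(\lambda-1)h}\chi^2 . \tag{6}
$$

Charge $K$ to each test of type (b) that returns $\top$, charge $3wK$ to each marginal test of weight $w$, and charge $K$ to each release. Nothing else is charged. We check that every call satisfies $\mathbb E_P[r^\lambda e^{-\text{charge}}]\le1$.

- For type (a), $r=1$.
- For type (b), use $r(\top)\ge1$ and $1-e^{-K}\ge\frac{11}{12}K$. With $p=P(\top)$,
$$
\mathbb E_P[r^\lambda e^{-\text{charge}}]=\mathbb E_Pr^\lambda-p\,r(\top)^\lambda(1-e^{-K})\le1+p\lambda^2h^2\big(4e^{1/6}-5.5\big)\le1 .
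$$
- For type (c), (6) gives $\mathbb E_Pr^\lambda\le1+6e^{1/6}\lambda^2h^2w\le e^{3wK}$.
- For type (d), (6) gives $\mathbb E_Pr^\lambda\le1+4e^{1/6}\lambda^2h^2\le e^K$.

The running product of the factors $r^\lambda e^{-\text{charge}}$ is therefore a supermartingale under $P_z$. By admissibility the total charge is at most $3cK$. This proves (5).

For every real $y$ we have $(1-e^{-y})_+\le y_+\le e^{\lambda y}/(e\lambda)$. So (5) gives, for every event $E$,
$$
P_z(E)-e^tQ_{z+1}(E)\le\mathbb E_{P_z}(1-e^{t-\ell})_+\le\eta .
$$
Finally, $\Pr[\rho>M-1]=\delta_M$, and the density $\pi$ of $\rho$ satisfies $\pi(z)=e^{\epsilon_1}\pi(z+1)$ on $[0,M-1]$. Hence
$$
\Pr_D[E]\le\delta_M+\eta+e^{\epsilon_1+t}\int_0^{M-1}\pi(z+1)\,Q_{z+1}(E)\,dz\le\delta_M+\eta+e^{\epsilon_1+t}\Pr_{D'}[E].
$$
By (4), the same computation is valid with $\epsilon_2$ in place of $t$ and $0$ in place of $\eta$. ∎

### 3.2 Allocating the Privacy Budget

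**Corollary 3.** *Let $0<\epsilon\le1$ and $0<\delta\le\epsilon/e$. Every admissible session is $(\epsilon,\delta)$-DP when*

$$
\epsilon_1=\frac\epsilon2,\qquad b=\frac{\min\{12c,\;36\sqrt{c\Lambda}\}}{\epsilon},\qquad M=\frac{2(\Lambda+1)}{\epsilon}. \tag{7}
$$

*Proof.* We have $e^{\epsilon/2}-1\le0.65\epsilon$ and $e^{\Lambda+1}-1\ge(e-1)e^\Lambda$, so $\delta_M\le\delta/2$.

If $b=12c/\epsilon$, then $\epsilon_2=\epsilon/2$ and the first part of Theorem 2 applies. Otherwise $\epsilon_2=(\epsilon/6)\sqrt{c/\Lambda}$. Take $t=\epsilon/2$ and $\lambda=4\Lambda/\epsilon$ in the second part. Then $\eta=\frac{\epsilon}{4e\Lambda}e^{8\Lambda/9-2\Lambda}\le\delta/2$. ∎

## 4. Optimizing SVT

It remains to turn the analyst's stream into an admissible session. Admissibility must hold on every dataset, including those on which the stream is not sparse. In the algorithms below, each $x_i$, and each quantity computed from the gaps, is regarded as a function of the dataset. These functions are the arguments passed to Test.

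### 4.1 Discounting Low Queries under Pure Privacy

Define
$$
s_i=\min\{1,e^{x_i/(4b)}\},\qquad S_i=s_1+\dots+s_i\le i .
$$
A query at or above its threshold counts fully in $S_i$. A query at depth $d$ below its threshold counts $e^{-d/(4b)}$.

> **Algorithm 2: SVT with discounting.**
>
> Initialize Alg. 1 with $M=\infty$. For each query $q_i$:
> 1. Let $A_i=b\,\big(4+2\ln(1+S_i/c)\big)$.
> 2. Output the result of Test$(x_i/2-A_i,\;x_i/2)$.
> 3. If it is $\top$, also output Release$(q_i)$. Stop after the $c$-th $\top$.

**Theorem 4.** *Let $\epsilon_2\le6c$. Alg. 2 is $(\epsilon_1+\epsilon_2)$-DP. For every $\beta\in(0,1)$, put $B=\ln(1/\beta)/\epsilon_1$. With probability at least $1-\beta$, the following hold for all $i$ at once:*

- *If the answer is $\top$, then $x_i>-2B$, and the released value is within $3b+B$ of $q_i(D)$.*
- *If the answer is $\bot$, then $x_i<b\,\big(8+4\ln(1+S_i/c)\big)+2B$.*

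*Proof.* Between neighboring datasets each $s_j$ changes by a factor of at most $e^{1/(4b)}$, and hence so does $1+S_i/c$. Thus $A_i$ has sensitivity at most $1/2$, and both arguments of Test are queries.

Suppose that test $i$ is marginal at $(D,z)$, so that $-2<x_i/2+z<b$. By the right inequality, its weight is at most
$$2e^{1-2z/b-A_i/b}=2e^{-3}\,e^{-2z/b}\,(1+S_i/c)^{-2}.$$
By the left inequality and $b\ge1$, we have $s_i\ge e^{-z/(2b)-1/b}\ge e^{-2z/b-1}$. So the weight is at most $2e^{-2}s_i(1+S_i/c)^{-2}$. Now $2e^{-2}<1/3$, and
$$
\sum_i\frac{s_i}{(1+S_i/c)^2}\le\int_0^\infty\frac{dy}{(1+y/c)^2}=c .
$$
The session is therefore admissible, and Theorem 2 gives the privacy claim.

For accuracy, note that $\rho\le B$ with probability $1-\beta$. A result $\top$ requires $x_i/2>-\rho$, and the noise in Release is at most $3b+\rho$ in absolute value. If $x_i/2\ge A_i+\rho$, then both comparisons succeed, because $\nu\ge0$ and $\nu'\le b<A_i$. ∎

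Under pure privacy, low queries can be discounted but cannot be ignored. Let $a$ and $d$ be positive integers. Suppose that an $\epsilon$-DP algorithm finds, with probability at least $1/2$, the $c$ queries of gap $a$ among $k-c$ others of gap $-d$. For counting queries with threshold $d$, there are $\binom kc$ such datasets within distance $a+d$ of the empty dataset, all with different correct outputs. Then (2) forces
$$\epsilon(a+d)\ge c\ln(k/c)-\ln2.$$
So $a=O(c/\epsilon)$ requires $d\ge(c/\epsilon)(\ln(k/c)-O(1))$. Up to a constant factor, this is the depth at which $S_k$ falls to $2c$.

### 4.2 Ignoring Low Queries under Approximate Privacy

When $M$ is finite, a test with a sufficiently low second argument is never marginal. It therefore suffices to limit how many tests have a high second argument. We enforce such a limit without extra noise, by capping each gap with an order statistic of the earlier gaps. We do this at several scales, so that the algorithm need not know how sparse the stream is.

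For each scale $j\ge0$, define the constants
$$
W_j=b\ln(12e\cdot4^j),\qquad\theta_j=W_j+2M+1 .
$$
Let $o_{ij}$ be the $(c2^j)$-th largest entry of the list formed by $x_1,\dots,x_{i-1}$ and $c2^j$ zeros. Put
$$
y_{ij}=\min\{x_i-\theta_j,\;\theta_j-o_{ij}\}.
$$

> **Algorithm 3: SVT without false positives.**
>
> Initialize Alg. 1 with the parameters (7). For each query $q_i$:
> 1. For $j=0,1,\dots,\lceil\log_2i\rceil$, call Test$(y_{ij}-M-1-W_j,\;y_{ij}-M-1)$. Leave the loop at the first $\top$.
> 2. If a call returned $\top$, output $\top$ and Release$(q_i)$. Otherwise output $\bot$.
> 3. Stop after the $c$-th $\top$.

**Theorem 5.** *Let $0<\epsilon\le1$ and $0<\delta\le\epsilon/e$. Alg. 3 is $(\epsilon,\delta)$-DP on finite and infinite streams. Let $n_i$ be the number of indices $l<i$ with $x_l>0$. With probability one, the following hold for all $i$:*

- *If the answer is $\top$, then $x_i>0$, and the released value is within $3b+M$ of $q_i(D)$.*
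- *If the answer is $\bot$, then*
$$
x_i<\frac{\min\{12c,\,36\sqrt{c\Lambda}\}}{\epsilon}\Big(10+4\ln\Big(1+\frac{n_i}{c}\Big)\Big)+\frac{18\Lambda}{\epsilon}.
$$

*Proof.* Order statistics and minima are 1-Lipschitz in the maximum norm. Hence each $y_{ij}$ has sensitivity at most 1.

Fix a transcript, a dataset and a scale $j$. We claim that $y_{ij}>0$ for at most $c2^j$ indices $i$. Each such index has $x_i>\theta_j$. Once $c2^j$ of them have occurred, every later index $i$ has $o_{ij}>\theta_j$, and so $y_{ij}<0$.

Suppose that test $(i,j)$ is marginal at $(D,z)$, where $0\le z\le M-1$. Then $y_{ij}-M-1>-2-z\ge-M-1$, so $y_{ij}>0$. The weight of this test is at most $2e^{1-W_j/b}=4^{-j}/6$. By the claim, the total weight of the marginal tests is at most
$$
\sum_{j\ge0}c2^j\cdot\frac{4^{-j}}6=\frac c3 .
$$
Each output $\top$ corresponds to exactly one positive test and one release. So the session is admissible. The output of Alg. 3 is a function of the session's transcript, and Corollary 3 gives the privacy claim.

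We turn to accuracy. A positive test requires $y_{ij}-M-1>-\rho\ge-M$, which implies $x_i>\theta_j>0$. The noise in Release is at most $3b+M$ in absolute value.

For negative answers, let $j$ be the least scale with $c2^j>n_i$. Then $o_{ij}=0$. Also $j\le\lceil\log_2i\rceil$, because $n_i<i$. Suppose that $x_i\ge2\theta_j$. Then $y_{ij}=\theta_j$, so the two arguments of test $(i,j)$ have values $M$ and $M+W_j$. Both comparisons succeed, since $\rho\le M$ and $\nu'\le b<W_j$. An answer $\bot$ therefore implies $x_i<2\theta_j=2W_j+4M+2$.

By the choice of $j$ we have $2^j\le2(1+n_i/c)$, and so $W_j\le b\,(5+2\ln(1+n_i/c))$. Finally, $4M+2\le18\Lambda/\epsilon$. ∎

## 5. SVT versus Arbitrary Mechanisms

Lyu, Su and Li found that the exponential mechanism outperforms their SVT when the queries are known in advance. We now show that, for the task of Definition 2, no method can beat our algorithms by more than a constant factor.

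**Theorem 6.** *Let $0<\epsilon\le1$, $0\le\delta\le e^{-18}\epsilon$ and $0<\beta\le1/10$. Let $1\le c\le m\le k\le\infty$, with $m$ finite. Let $\alpha^*$ be the infimum of those $\alpha$ for which some $(\epsilon,\delta)$-DP algorithm is $(\alpha,\beta)$-accurate for $(c,m,k)$. Then, with absolute implied constants,*
$$
\alpha^*=\Theta\!\left(\frac1\epsilon\left[\min\{c,\sqrt{c\Lambda}\}\ln\frac{em}{c}+\min\Big\{\Lambda,\;c\ln\frac{ek}{c}+\ln\frac1\beta\Big\}\right]\right).
$$
*The upper bound holds for arbitrary adaptive queries. The lower bound holds for counting queries that are given to the algorithm in advance. If $\delta=0$ and $k=\infty$, both sides are infinite.*

For the lower bounds, a dataset is a multiset of bit vectors, and neighbors differ by adding or removing one vector. The query $q_j$ counts the ones in column $j$, and all queries share one threshold $T$. Padding with zero vectors gives the same bounds when neighbors differ by a replacement.

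In the next three lemmas, the parameters are as in Theorem 6. We fix an algorithm that is $(\epsilon,\delta)$-DP and $(\alpha,\beta)$-accurate for $(c,m,k)$.

**Lemma 7.** *We have $\alpha\ge1/(4\epsilon)$. If $k$ is finite and $N=\sum_{j=1}^c\binom kj$, then also $\alpha\ge\min\{\Lambda,\ln(N/\beta)\}/(8\epsilon)$.*

*Proof.* First take a single query, with $d=\lfloor1/\epsilon\rfloor$ and $T=d/2$. If $\alpha<d/2$, the only correct answer is $\bot$ on the empty dataset and $\top$ on a dataset of $d$ ones. Then (2) gives $0.9\le e(0.1+e^{-18})$, which is false. So $\alpha\ge d/2\ge\max\{1/2,1/(4\epsilon)\}$.

Now take $k$ queries, with $d=\lfloor2\alpha\rfloor+1\le4\alpha$ and $T=d/2>\alpha$. For a nonempty set $I$ of at most $c$ columns, let $D_I$ consist of $d$ copies of the indicator vector of $I$. On $D_I$, only the queries in $I$ have gap at least $-\alpha$. So with probability at least $0.9$, the set of queries answered $\top$ is exactly $I$.

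On the empty dataset these $N$ disjoint events are all errors, so one of them has probability at most $\beta/N$. With $\tau=\min\{\Lambda,\ln(N/\beta)\}\ge\ln10$, inequality (2) gives $0.9\le2e^{d\epsilon-\tau}$. Hence $4\alpha\epsilon\ge d\epsilon\ge\tau-0.8\ge\tau/2$. ∎

The other two lemmas use tracing arguments and are proved in the Appendix.

**Lemma 8.** *If $m\ge60$, then $\alpha\ge\lfloor\log_{20}(m/3)\rfloor/(8\epsilon)$.*

**Lemma 9.** *If $c\ge2304$ and $m\ge22c$, then*
$$
\alpha\ge\frac{\lfloor\log_{11}(m/(2c))\rfloor\,\sqrt{c\,\min\{\Lambda,c/128\}}}{1024\,\epsilon}.
$$

*Proof of Theorem 6.* For the upper bound we may assume that the right side is finite. If $\Lambda\le c\ln(ek/c)+\ln(1/\beta)$, use Alg. 3. Every answer covered by Definition 2 has $n_i\le m$, so Theorem 5 gives the bound. Otherwise use Alg. 2 with $\epsilon_1=\epsilon_2=\epsilon/2$. Since $S_i\le k$, Theorem 4 gives error $O((c\ln(ek/c)+\ln(1/\beta))/\epsilon)$, which is the second term.

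For the lower bound we treat the two terms separately. We have $N\ge2^{c-1}$ and $N\ge(k/c)^c$, so
$$\ln(N/\beta)\ge\max\{c\ln2,\;c\ln(k/c),\;\ln(1/\beta)\}.$$
Lemma 7 therefore gives the second term. The case $k=\infty$ follows by letting $k$ grow.

For the first term, suppose that $c<22\cdot2304$. It is then enough to show $\alpha=\Omega(\ln(em)/\epsilon)$. This follows from Lemma 8 if $m\ge60$, and from Lemma 7 if $m<60$.

For larger $c$, stop the algorithm after $c_0=\lfloor c/22\rfloor$ positive answers. This preserves privacy and accuracy. Lemma 9 applies with cutoff $c_0\ge c/23$, and
$$\lfloor\log_{11}(m/(2c_0))\rfloor\ge\lfloor1+\log_{11}(m/c)\rfloor=\Omega(\ln(em/c)).$$
This gives the first term. ∎

## 6. Related Work

SVT originates with Dwork et al. [11] and was developed in [13, 19]. Keeping one threshold noise for all $c$ positive answers, and shifting it in the privacy proof, follows [17]. One-sided query noise is studied in [9, 16]. The BetweenThresholds algorithm of Bun, Steinke and Ullman [3] already moves two thresholds in opposite directions with one noise variable, for a different purpose. Analyses of SVT that use moments of the privacy loss, or that charge only the positive outcomes, appear in [5, 6, 22], and our proof of (5) belongs to this line. Kaplan, Mansour and Stemmer [15] improve SVT in another direction, by charging individuals separately.

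The closest earlier accuracy bound that we know is that of Cohen et al. [6], shown in Table 1. For non-interactive selection, the large margin mechanism [4] and the limited-domain algorithm of Durfee and Rogers [10] use order statistics to avoid a dependence on the number of candidates. They need the leading scores before giving any answer. Our capped gaps $y_{ij}$ are an online counterpart, in the spirit of Lipschitz extensions [2]. The $\Omega(\log k)$ lower bound for threshold monitoring in [7] is consistent with Theorem 5, because there the count can stay between the two decision levels for many steps.

Dagan and Kur [8] answer $c$ adaptive queries with independent bounded noise of size $O(\sqrt{c\log(1/\delta)}/\epsilon)$, provided that $\log(1/\delta)\le c/(\log^2c\,\log^4\log c)$. Cohen et al. [6] cover all $\delta$ for non-adaptive queries, with the necessary extra term $\log(1/\delta)/\epsilon$. Our Release combines a smoothly vanishing density, as in [8], with a random radius, as in the $\ell_\infty$ mechanism of [20]. Corollary 3, applied to $c$ releases, gives error $O((\sqrt{c\Lambda}+\Lambda)/\epsilon)$ with probability one, for adaptive queries and all $0<\delta\le\epsilon/e$.

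Lemma 7 is a standard packing argument [14]. Steinke and Ullman [21] proved a selection lower bound of order $\sqrt c\log k$. Lyu and Talwar [18] obtained lower bounds with the factor $\sqrt{\log(1/\delta)}$ for query release. Lemma 9 uses the inner-product attack and the union bound over selected sets from Bafna and Ullman [1], together with the group privacy amplification of [20]. A second-moment estimate makes it work over the whole range of parameters needed here.

## 7. Conclusion

Under $(\epsilon,\delta)$-DP, queries below the threshold need cost neither privacy nor accuracy. Under $\epsilon$-DP their cost in accuracy cannot be removed, but it can be made to decay exponentially with their depth. Together the two algorithms attain the optimal error (1), which has the same order in the interactive and non-interactive settings. We have not optimized the constants or run experiments, and on small instances the algorithm of [17] may still be more accurate.

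## Appendix

Both proofs use at most $m$ queries. So on every dataset, all answers are $\alpha$-correct with probability at least $0.9$. We call such a run *correct*.

### A.1 Proof of Lemma 8

Let $n=\lfloor\log_{20}(m/3)\rfloor\ge1$ and $d=\lfloor1/\epsilon\rfloor$. Let $X$ be an $n\times m$ matrix of independent bits, each equal to 1 with probability $1/20$. The dataset contains $d$ copies of each row, and $T=3dn/4$. Suppose that $\alpha<dn/4$.

With probability at least $1-e^{-3}>0.95$, some column of $X$ consists entirely of ones. Its gap exceeds $\alpha$, so a correct run gives at least one $\top$. Let $J$ be the first column answered $\top$. In a correct run its count is at least $T-\alpha>dn/2$, so more than half of its entries in $X$ are ones. Averaging over the rows, there is a fixed $i$ with
$$\Pr[J\text{ exists and }X_{iJ}=1]\ge0.95\cdot0.9/2>0.42 .$$

Now delete the $d$ copies of row $i$ from the dataset. The output becomes independent of that row, so the same event has probability at most $1/20$. Applying (2) for each fixed $X$ and averaging gives $0.42\le e(0.05+e^{-18})$, which is false. Hence $\alpha\ge dn/4\ge n/(8\epsilon)$. ∎

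### A.2 Proof of Lemma 9

Put
$$
L=\Big\lfloor\log_{11}\frac m{2c}\Big\rfloor,\qquad\tau=\min\Big\{\Lambda,\frac c{128}\Big\},\qquad s=\Big\lfloor\frac c{128\tau}\Big\rfloor,\qquad d=\Big\lfloor\frac\tau{2\epsilon}\Big\rfloor .
$$
Then $L\ge1$, $\tau\ge18$ and $1\le s\le c$. Also $s\ge c/(256\tau)$ and $d\ge\tau/(4\epsilon)$. Let $n=Ls$ and $\theta=L\sqrt s/2$.

Let $Y$ be a uniformly random sign matrix with $n$ rows and $2c\cdot11^L\le m$ columns. Write $\sigma_j$ for the sum of column $j$. The dataset contains $d$ copies of each row, with $-1$ read as the bit 0. Set $T=d(n+3\theta/4)/2$, so that $x_j=d(\sigma_j-3\theta/4)/2$. Suppose that $\alpha<d\theta/8$.

**The selected columns have large sums.** A sum of $s$ random signs has second moment $s$ and fourth moment at most $3s^2$. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt s/2$ with probability at least $3/32>1/11$. Splitting a column into $L$ blocks of length $s$ gives $\Pr[\sigma_j\ge\theta]\ge11^{-L}$.

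By the Chernoff bound, at least $c$ columns have $\sigma_j\ge\theta$, except with probability $e^{-c/4}$. These columns have gap greater than $\alpha$. A correct run then answers $\top$ on a set $I$ of exactly $c$ columns, each with $\sigma_j>\theta/2$.

For any set $H$ of $c$ columns, define $Z_i(H)=c^{-1/2}\sum_{j\in H}Y_{ij}$. Let $\mu=\frac14\sqrt{c/s}$. The selected set satisfies

$$
\frac1n\sum_{i=1}^nZ_i(I)\ge\frac{\sqrt c\,\theta}{2n}=\mu . \tag{8}
$$

**Many rows contribute to these sums.** For fixed $H$, the variables $Z_i(H)$ are independent, and $\mathbb Ee^{tZ_i(H)}\le e^{t^2/2}$ for all real $t$. If $\gamma$ is an independent standard Gaussian, then
$$\mathbb Ee^{Z_i(H)^2/4}=\mathbb Ee^{\gamma Z_i(H)/\sqrt2}\le\mathbb Ee^{\gamma^2/4}=\sqrt2 .$$
There are at most $(2e\cdot11^L)^c\le e^{4.1cL}$ sets $H$, and $n\le cL$. Markov's inequality and a union bound give
$$
\Pr\Big[\exists H:\ \sum_iZ_i(H)^2>20cL\Big]\le e^{4.1cL}\,2^{n/2}\,e^{-5cL}\le e^{-c/2}.
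$$

So with probability at least $0.9-e^{-c/4}-e^{-c/2}\ge1/2$, we have $|I|=c$, inequality (8) holds, and
$$\frac1n\sum_iZ_i(I)^2\le\frac{20c}{s}=320\mu^2 .$$
On this event, let $\kappa$ be the fraction of rows with $Z_i(I)\ge\mu/2$. The Cauchy–Schwarz inequality gives $\mu\le\mu/2+\mu\sqrt{320\kappa}$, so $\kappa\ge1/1280$. Hence there is a fixed row $i$ with
$$
\Pr\big[\,|I|=c\text{ and }Z_i(I)\ge\mu/2\,\big]\ge\frac1{2560}.
$$

**This contradicts privacy.** Delete the $d$ copies of row $i$ from the dataset. The selected set becomes independent of that row. By Hoeffding's inequality, the same event now has probability at most $e^{-\mu^2/8}=e^{-c/(128s)}\le e^{-\tau}$. Applying (2) for each fixed $Y$ and averaging gives
$$
\frac1{2560}\le e^{\tau/2}\big(e^{-\tau}+e^{-\Lambda}\big)\le2e^{-9}<\frac1{4000},
$$
which is false. Therefore
$$
\alpha\ge\frac{d\theta}8=\frac{dL\sqrt s}{16}\ge\frac{L\sqrt{c\tau}}{1024\,\epsilon}.\qquad∎
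$$
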